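\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Eq}{\mathcal E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Tan}{Tan}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Ordinary differential equations for semi-discrete variational problems with nonconvex or nonsmooth functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the entropic regularization of a semi-discrete transport cost plus a functional $F$ of the target measure. Cances, Nenna, Omarov and Pass showed that the solutions follow a well-posed ordinary differential equation when $F^*$ is $\mathcal C^2$ and strongly convex. We remove the convexity of $F$, together with all regularity assumptions on the source measure and on the bounded cost. For almost every linear perturbation of a smooth $F$, the equation written in arc length is well posed, and its trajectory reaches a critical point of the unregularized problem after finite length. The error at regularization $\eps$ is $O(\eps\log\log(1/\eps))$, and this rate is attained by the Cantor measure. For absolutely continuous sources and twisted costs, the equation holds up to and including $\eps=0$. These results also cover Cournot--Nash games without a potential. For convex $F$ we need neither smoothness nor a perturbation: the Cauchy problem is well posed for every lower semicontinuous convex $F$ and, for bounded densities and twisted costs, the optimal plans are Lipschitz in $\eps$ with a constant independent of $F$.
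\end{abstract}

\section{Introduction}\label{sec:intro}

In many uses of optimal transport (OT), only one of the two marginals is given. The other is chosen by weighing the cost of reaching it against some further criterion; see \cite{Santambrogio} for background and \cite{MT} for the semi-discrete theory.

This paper concerns problems of that kind with a finite target set $Y=\{y_1,\dots,y_N\}$:
\begin{equation}\label{eq:general}
\inf_{\substack{\nu\in\mathcal P(Y)\\ \gamma\in\Gamma(\mu,\nu)}}\int_{X\times Y}c\,\dd\gamma+F(\nu)+\langle V,\nu\rangle\ .
\end{equation}
Here $\mu$ is a probability measure on $X$, $\Gamma(\mu,\nu)$ is the set of couplings, and $V\in\R^N$ assigns a fixed fee to each point of $Y$. The functionals met in practice are often nonconvex or nonsmooth:
\begin{itemize}
\item In Cournot--Nash games \cite{BC,BCN}, $F$ is typically a congestion term such as $\sum_i\nu_i\log\nu_i$ plus an interaction energy $\sum_{i,j}w_{ij}\nu_i\nu_j$. The latter need not be convex, and for asymmetric interactions there is no potential $F$ at all \cite{BC2,DPS}.
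\item In transport with storage fees \cite{BK}, capacity constraints make $F$ take the value $+\infty$.
\item In hedonic pricing \cite{Ekeland}, $F$ is a second transport cost, which is convex but in general not $\mathcal C^2$.
\end{itemize}

A common approach to \eqref{eq:general} is to add an entropy with weight $\eps$ and to follow the solution as $\eps$ decreases. For a prescribed target and the quadratic cost, Altschuler, Niles-Weed and Stromme \cite{ANS} proved that the potentials converge at rate $o(\eps)$ for regular positive densities. Delalande \cite{Delalande} quantified this for H\"older densities by means of an ordinary differential equation (ODE). Nenna, Omarov and Pass \cite{NOP} showed that this ODE is well posed for twisted costs. They also extended it to $\eps=0$ when the density is H\"older and bounded below and $Y$ is in generic position. For a free target, Cances, Nenna, Omarov and Pass \cite[Theorem 3.3]{CNOP} characterized the solutions by a Cauchy problem in $t=1/(1+\eps)\in[0,1)$, and proved continuity at $t=1$ without a rate. They assume a bounded density, a twisted cost, and that $F^*$ is $\mathcal C^2$ and strongly convex. The last assumption makes $F$ convex with Lipschitz gradient. It therefore excludes nonconvex interactions, constraints, and the entropy used in their computations.

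Our aim is to dispense with these hypotheses. Without convexity the curve of solutions can turn back in $t$, so it has to be followed in arc length. Combining arc length with Sard's theorem is classical \cite{CMY}, and for logit equilibria of finite games it is the method of McKelvey and Palfrey \cite{MP} and Turocy \cite{Turocy}. That argument gives a smooth curve in $\{t<1\}$, but it does not show that the curve has finite length or a limit at $t=1$. This is a real difficulty: even the Tikhonov path of a smooth convex function can have infinite length \cite{BP}. We resolve it with a determinant inequality (Lemma~\ref{lem:exp}) that controls an exponential of the velocity at regularization $\eps$ by the Hessian at a larger regularization. The inequality holds for every $\mu$ and $c$.

\subsection*{Contributions}

Items 1, 2 and 4 hold for any probability space $(X,\mu)$ and any bounded measurable cost.
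\begin{enumerate}
\item \textbf{Well-posedness without convexity.} Let $F$ be a $\mathcal C^3$ function plus a nonnegative multiple of the entropy; more generally, its gradient may be replaced by a vector field. For almost every $V$, the arc-length form of the ODE of \cite{CNOP} has a unique solution. This solution has finite length and ends, at $t=1$, at a critical point of \eqref{eq:general} (Theorem~\ref{thm:main}(i)).

\item \textbf{A sharp iterated logarithm rate.} For almost every $V$, all regularized critical points lie within $O(\eps\log\log(1/\eps))$ of the unregularized ones (Theorem~\ref{thm:main}(ii)), and minimizers converge at the same rate (Proposition~\ref{prop:min}). The rate cannot be improved (Proposition~\ref{prop:cantor}).

\item \textbf{The ODE at $t=1$.} If the differences $c(\cdot,y_i)-c(\cdot,y_j)$ have absolutely continuous laws, then for almost every $V$ the trajectory is $\mathcal C^1$ up to $t=1$ and the error is $o(\eps)$ (Theorem~\ref{thm:main}(iii)). The densities need not be continuous, bounded or bounded below.

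\item \textbf{Well-posedness for every convex functional.} For every $V$ and every lower semicontinuous convex $F$, the minimizers are characterized by a Cauchy problem (Theorem~\ref{thm:convex}). This contains \cite[Theorem 3.3]{CNOP}.

\item \textbf{A Lipschitz bound independent of $F$.} Under the assumptions of \cite{CNOP} on $\mu$ and $c$, the optimal plans for convex $F$ are Lipschitz in $\eps\in[0,\infty)$ in total variation. The constant is explicit and does not involve $F$ (Theorem~\ref{thm:convex}).
\end{enumerate}
In item 1 the exceptional set of $V$ can be nonempty, and the endpoint need not be a global minimizer; Section~\ref{sec:examples} gives examples of both.

\subsection*{Organization}

Section~\ref{sec:prelim} sets up the problem and proves the estimates on the transport term. Section~\ref{sec:ode} treats the nonconvex case and Section~\ref{sec:convex} the nonsmooth convex case. Section~\ref{sec:examples} shows by examples that the results are sharp.

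\section{Problem Statement and Preliminary Results}\label{sec:prelim}

Let $(X,\mu)$ be a probability space, let $N\ge2$, and assume that the functions $c_i=c(\cdot,y_i)$ are bounded and measurable. We identify $\mathcal P(Y)$ with the simplex $\Delta\subset\R^N$, whose relative interior is $\Delta^\circ$. We write $E=\one^\perp$, $\Pi$ for the orthogonal projection onto $E$, $Q_R=[-R,R]^N$ and $\osc z=\max_iz_i-\min_iz_i$. Note that $|z|\le\sqrt N\osc z$ on $E$.

A coupling has the form $\gamma=\sum_ip_i\mu\otimes\delta_{y_i}$ with $p:X\to\Delta$ measurable. Its second marginal is $\nu=\int p\,\dd\mu$, and its entropy is $\Ent(\gamma)=\int\sum_ip_i\log p_i\,\dd\mu\in[-\log N,0]$. We equip the couplings with the weak topology of $L^2(\mu)^N$, for which they form a compact set, and we write $\|\gamma-\tilde\gamma\|=\sum_i\int|p_i-\tilde p_i|\,\dd\mu$. As in \cite{CNOP}, the regularized problem is
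\begin{equation}\label{eq:primal}
\boxed{\inf_{\substack{\nu\in\Delta\\ \gamma\in\Gamma(\mu,\nu)}}t\int c\,\dd\gamma+(1-t)\Ent(\gamma)+tF(\nu)+t\langle V,\nu\rangle\ ,\qquad t\in[0,1]\ .}
\end{equation}
Throughout, $t$ and $\eps$ are related by $\eps=(1-t)/t$. For $z\in\R^N$ define the convex functions
\[
K_\eps(z)=\eps\int\log\sum_ie^{(z_i-c_i)/\eps}\,\dd\mu\ ,\qquad K_0(z)=\int\max_i(z_i-c_i)\,\dd\mu\ ,
\]
which satisfy $0\le K_\eps-K_0\le\eps\log N$. Set
\[
\pi_i^\eps(z)=\frac{e^{(z_i-c_i)/\eps}}{\sum_je^{(z_j-c_j)/\eps}}\ ,\qquad G_\eps=\nabla K_\eps=\int\pi^\eps\,\dd\mu\in\Delta^\circ\ ,\qquad H_\eps=D^2K_\eps\ .
\]
When these are regarded as functions of $t$ we write $G(z,t)$ and $H(z,t)$. Since $1/\eps=t/(1-t)$, they extend smoothly to all $t<1$, with $G(z,0)=\one/N$ and $H(z,0)=0$. Let $\gamma^{z,\eps}$ be the coupling with $p=\pi^\eps(z)$. Expanding the Kullback--Leibler divergence gives, for every $\gamma\in\Gamma(\mu,\nu)$,
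\begin{equation}\label{eq:gibbs}
\int c\,\dd\gamma+\eps\Ent(\gamma)=\langle z,\nu\rangle-K_\eps(z)+\eps\KL(\gamma\,|\,\gamma^{z,\eps})\ .
\end{equation}

The following conditions are used only where they are mentioned.
\begin{itemize}
\item[(A1)] For $i\ne j$, the law of $c_i-c_j$ under $\mu$ has a density $\rho_{ij}\in L^1(\R)$.
\item[(A2)] Condition (A1) holds and $\rho_{ij}\le\Lambda$ for all $i\neq j$.
\end{itemize}

\begin{rem}\label{rem:twist}
Suppose that $X\subset\R^n$ is compact and that $c$ is $\mathcal C^1$ near $X$ and twisted, so that $\nabla(c_i-c_j)\ne0$ on $X$. Then $X$ is covered by finitely many charts in which $c_i-c_j$ is a coordinate. Hence (A1) holds if $\mu$ has a density, and (A2) holds if this density is bounded. In particular, (A2) holds in the setting of \cite{CNOP}.
\end{rem}

To compute derivatives, put $L_{ij}=\log(\pi_i/\pi_j)=(z_i-z_j-c_i+c_j)/\eps$. Then
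\begin{equation}\label{eq:dpi}
\dd\pi_i=\sum_j\pi_i\pi_j\,\dd L_{ij}\ ,\qquad \pi_i\pi_j\le\frac{\pi_i\pi_j}{(\pi_i+\pi_j)^2}=k(L_{ij})\ ,
\end{equation}
where $k=S'$ is the derivative of $S(s)=1/(1+e^{-s})$. It is a probability density with $k(s)\le e^{-|s|}$. For $1\le i<j\le N$, with $(\mathbf e_i)$ the canonical basis, let
\[
d_{ij}=\mathbf e_i-\mathbf e_j\ ,\qquad a_{ij}=\frac1\eps\int\pi_i\pi_j\,\dd\mu>0\ ,\qquad \ell_{ij}=\frac1{\eps a_{ij}}\int\pi_i\pi_jL_{ij}\,\dd\mu\ .
\]
By \eqref{eq:dpi},
\begin{equation}\label{eq:derivatives}
H_\eps=\sum_{i<j}a_{ij}\,d_{ij}d_{ij}^T\ ,\qquad \partial_\eps G_\eps=-\sum_{i<j}a_{ij}\ell_{ij}\,d_{ij}\ .
\end{equation}
In particular, $H_\eps$ is positive definite on $E$.

Since $K_0$ may have kinks and flat pieces, we use Minty's parametrization $w=z+\nu$ of the graph of $\partial K_\eps$ \cite[Chapter 12]{RW}. For $\eps\ge0$ let $J_\eps=(\mathrm{id}+\partial K_\eps)^{-1}$. This map is $1$-Lipschitz, and $J_\eps(w)$ minimizes $K_\eps+\frac12|\cdot-w|^2$. Adding the strong convexity inequalities of the problems at $\eps$ and at $0$ gives $|J_\eps-J_0|^2\le\eps\log N$. For $\eps>0$, $J_\eps$ is a diffeomorphism of $\R^N$, and
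\[
\partial_\eps J_\eps=v_\eps\circ J_\eps\ ,\qquad\text{where}\quad v_\eps:=-(I+H_\eps)^{-1}\partial_\eps G_\eps\in E\ .
\]

We estimate $v_\eps$ by viewing $I+H_\eps$ as a grounded graph Laplacian. Add a vertex $0$, and put $d_{0j}=\mathbf e_j$, $a_{0j}=1$ and $\ell_{0j}=0$. Below, $T$ ranges over the spanning trees of the complete graph on $\{0,\dots,N\}$, and $a_T=\prod_{e\in T}a_e$. The next lemma is classical. It combines Kirchhoff's matrix-tree theorem with Jacobi's formula for least squares solutions; see \cite{BT}.

\begin{lem}\label{lem:tree}
We have $\det(I+H_\eps)=\sum_Ta_T$ and
\[
\osc v_\eps\le\frac{\sum_Ta_T\sum_{e\in T}|\ell_e|}{\sum_Ta_T}\ .
\]
\end{lem}

\begin{proof}
Let $P$ be the matrix with rows $d_e^T$, and let $\mathsf a=\operatorname{diag}(a_e)$. By \eqref{eq:derivatives}, $I+H_\eps=P^T\mathsf aP$ and $P^T\mathsf aPv_\eps=P^T\mathsf a\ell$. The square submatrix of $P$ given by $N$ edges has determinant $\pm1$ if these edges form a spanning tree, and $0$ otherwise. The first formula follows from the Cauchy--Binet formula.

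Let $v^{(T)}$ solve $\langle d_e,v^{(T)}\rangle=\ell_e$ for $e\in T$, and let $P^{(i)}$ be $P$ with its $i$-th column replaced by $\ell$. Cramer's rule and Cauchy--Binet give
\[
(v_\eps)_i\det(I+H_\eps)=\det(P^T\mathsf aP^{(i)})=\sum_Ta_T\det P_T\det P^{(i)}_T=\sum_Ta_T\,v^{(T)}_i\ .
\]
Summing along the path that joins two vertices in $T$ shows that $\osc v^{(T)}\le\sum_{e\in T}|\ell_e|$. We conclude by convexity of $\osc$.
\end{proof}

\begin{lem}\label{lem:exp}
Let $\theta\in(0,1)$, $\kappa=N^{2\theta}/(1-\theta)$ and $\eps'=\eps/(1-\theta)$. For all $z\in\R^N$ and $\eps>0$,
\begin{equation}\label{eq:key}
e^{\theta\osc v_\eps(z)}\det(I+H_\eps(z))\le\det(I+\kappa H_{\eps'}(z))\ .
\end{equation}
Consequently, for every $R>0$,
\begin{equation}\label{eq:moment}
\int_{Q_R}e^{\theta\osc v_\eps}\det(I+H_\eps)\,\dd z\le(2R+\kappa)^N\ .
\end{equation}
\end{lem}

\begin{proof}
Primes denote quantities evaluated at $(z,\eps')$. We have $\pi_i'=\pi_i^{1-\theta}/\sum_j\pi_j^{1-\theta}$ and $\sum_j\pi_j^{1-\theta}\le N^\theta$. Therefore
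\[
\pi_i\pi_je^{\theta|L_{ij}|}=\max(\pi_i,\pi_j)^{1+\theta}\min(\pi_i,\pi_j)^{1-\theta}\le(\pi_i\pi_j)^{1-\theta}\le N^{2\theta}\pi_i'\pi_j'\ .
\]
By Jensen's inequality, for $1\le i<j\le N$,
\[
a_{ij}e^{\theta|\ell_{ij}|}\le\frac1\eps\int\pi_i\pi_je^{\theta|L_{ij}|}\,\dd\mu\le\kappa a_{ij}'\ .
\]
Lemma~\ref{lem:tree} and a second use of Jensen's inequality bound the left side of \eqref{eq:key} by $\sum_T\prod_{e\in T}a_ee^{\theta|\ell_e|}$. This is at most the tree sum with weights $\kappa a'_{ij}$ for $i\ge1$ and weight $1$ on the edges at $0$. By the same Cauchy--Binet expansion, that sum equals $\det(I+\kappa H_{\eps'})$.

Finally, $\det(I+\kappa H_{\eps'})$ is the Jacobian of the injective map $\mathrm{id}+\kappa G_{\eps'}$, which sends $Q_R$ into $[-R,R+\kappa]^N$. This proves \eqref{eq:moment}.
\end{proof}

From now on, $\omega(\eps)=\eps\log\log(1/\eps)$ for $0<\eps<1/e$.

\begin{prop}\label{prop:lil}
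For almost every $w\in\R^N$,
\begin{equation}\label{eq:lil}
\limsup_{\eps\to0}\frac{\osc(J_\eps(w)-J_0(w))}{\omega(\eps)}\le1\ .
\end{equation}
\end{prop}

\begin{proof}
Fix $\theta\in(0,1)$ and $R>0$, and let $q(s,w)=\osc\partial_sJ_s(w)$. Since $J_s(Q_R)\subset Q_{R+1}$, the change of variables $w=z+G_s(z)$ and \eqref{eq:moment} bound $\int_{Q_R}e^{\theta q(s,w)}\dd w$ uniformly in $s>0$. As $1/\theta>1$, Fubini's theorem shows that
\[
C(w):=\int_0^{1/e}\frac{e^{\theta q(s,w)}}{s\,(\log(1/s))^{1/\theta}}\,\dd s<\infty\qquad\text{for a.e. }w\in Q_R\ .
\]
The denominator is increasing for small $s$. Hence, for small $\eps$, Jensen's inequality yields
\[
\exp\Big(\frac\theta\eps\int_0^\eps q(s,w)\,\dd s\Big)\le\frac1\eps\int_0^\eps e^{\theta q(s,w)}\,\dd s\le C(w)\,(\log(1/\eps))^{1/\theta}\ .
\]
Since $\osc(J_\eps(w)-J_0(w))\le\int_0^\eps q\,\dd s$, the upper limit in \eqref{eq:lil} is at most $\theta^{-2}$. Now let $\theta\to1$ and $R\to\infty$ along sequences.
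\end{proof}

\begin{rem}[Prescribed target]
The same proof applies to classical semi-discrete OT. For $\nu\in\Delta^\circ$, let $z_\eps(\nu)$ be the entropic potential, defined by $G_\eps(z)=\nu$ and $z_N=0$. Use spanning trees of $\{1,\dots,N\}$, with $N$ in the role of the vertex $0$. Then \eqref{eq:key} becomes $e^{\theta\osc\partial_\eps z_\eps}\det\hat H_\eps\le\kappa^{N-1}\det\hat H_{\eps'}$, where the hat deletes the last row and column. Integrating over $\{z_N=0\}$ shows that the mean of $e^{\theta\osc\partial_\eps z_\eps(\nu)}$ over $\nu\in\Delta$ is at most $\kappa^{N-1}$. So, for almost every $\nu$, the potentials $z_\eps(\nu)$ converge and satisfy the analogue of \eqref{eq:lil}. This complements \cite{ANS,Delalande,NOP}, which treat every $\nu\in\Delta^\circ$ but only regular sources.
\end{rem}

We close the section with two lemmas under (A1). In that case ties in the maximum defining $K_0$ are $\mu$-negligible. Hence $K_0$ is $\mathcal C^1$, and $G_0:=\nabla K_0$ is the vector of masses of the Laguerre cells.

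\begin{lem}\label{lem:lusin}
Under (A1), $G_0$ is differentiable at $J_0(w)$ for almost every $w$.
\end{lem}

\begin{proof}
The gradient of a $\mathcal C^1$ convex function is differentiable almost everywhere, by the theorems of Alexandrov and Mignot \cite[Chapters 12--13]{RW}. It thus suffices to show that preimages of null sets under $J_0$ are null.

Let $k_\eps=\eps^{-1}k(\cdot/\eps)$ and $\rho_{0j}\equiv1$. By \eqref{eq:dpi}, $a_e(z)\le(k_\eps*\rho_e)(\langle d_e,z\rangle)$, so
\[
\det(I+H_\eps(z))\le\sum_T\prod_{e\in T}(k_\eps*\rho_e)(\langle d_e,z\rangle)\ .
\]
For each tree $T$, the numbers $\langle d_e,z\rangle$, $e\in T$, are linear coordinates on $\R^N$. The right side therefore converges in $L^1_{\rm loc}$ to $\varrho(z)=\sum_T\prod_{e\in T}\rho_e(\langle d_e,z\rangle)$. If $O$ is open and bounded, the convergence $J_\eps\to J_0$ and Fatou's lemma give
\[
|J_0^{-1}(O)|\le\liminf_{\eps\to0}|J_\eps^{-1}(O)|=\liminf_{\eps\to0}\int_O\det(I+H_\eps)\,\dd z\le\int_O\varrho\,\dd z\ .
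\]
Since $\varrho\in L^1_{\rm loc}$, the claim follows.
\end{proof}

\begin{lem}\label{lem:blowup}
Assume (A1), and let $G_0$ be differentiable at $z^*$ with derivative $H^*$. As $(z,\eps)\to(z^*,0)$,
\[
G_\eps(z)=G_0(z^*)+H^*(z-z^*)+o(|z-z^*|+\eps)\ .
\]
Moreover, $H_\eps(z)\to H^*$ and $\partial_\eps G_\eps(z)\to0$, uniformly for $|z-z^*|\le\eps$.
\end{lem}

\begin{proof}
We use the random utility form of the logit model; see \cite{TSK} for its role in semi-discrete OT. Let $\xi$ have independent standard Gumbel components, with joint density $\mathsf g$. Both $\mathsf g$ and $\nabla\mathsf g$ decay exponentially. The number $\pi_i^\eps(z)$ is the probability that $i$ maximizes $z_j-c_j+\eps\xi_j$, so $G_\eps(z)=\mathbb E\,G_0(z+\eps\xi)$.

Let $\mathcal R(y)=G_0(y)-G_0(z^*)-H^*(y-z^*)$. As $G_0$ is bounded, $|\mathcal R(y)|\le|y-z^*|\,\eta(|y-z^*|)$ for a bounded nondecreasing $\eta$ with $\eta(0^+)=0$. Since $\mathbb E\xi$ is a multiple of $\one$ and $H^*\one=0$,
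\[
G_\eps(z)-G_0(z^*)-H^*(z-z^*)=\mathbb E\,\mathcal R(z+\eps\xi)=\int\mathcal R(y)\,\eps^{-N}\mathsf g\Big(\frac{y-z}\eps\Big)\dd y\ .
\]
With $\delta=|z-z^*|+\eps$, we have $|\mathcal R(z+\eps\xi)|\le\delta(1+|\xi|)\,\eta(\delta(1+|\xi|))$. By dominated convergence the expression above is $o(\delta)$. Differentiating the kernel bounds its derivatives in $z$ and $\eps$ by
\[
\frac C\eps\int|\mathcal R(z+\eps\xi)|\,(1+|\xi|)\,(\mathsf g+|\nabla\mathsf g|)(\xi)\,\dd\xi=o(\delta)/\eps\ ,
\]
which tends to $0$ when $\delta\le2\eps$.
\end{proof}

\section{The Governing ODE}\label{sec:ode}

In this section the gradient of $F$ is replaced by a vector field $f$ with the following properties.
\begin{itemize}
\item[(H)] The map $f:\Delta\to[-\infty,\infty)^N$ is continuous, and $f_i(\nu)$ is finite when $\nu_i>0$. It is $\mathcal C^2$ on $\Delta^\circ$, and near each point of $\Delta$ where it is finite, it is the restriction of a $\mathcal C^1$ map.
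\end{itemize}
We regard $Df$ as an $N\times N$ matrix with $Df\,\one=0$. We speak of the \emph{variational case} when $F\in\mathcal C(\Delta)$ has tangential gradient $\Pi f$ on $\Delta^\circ$. An example is $F=\lambda\sum_i\nu_i\log\nu_i+F_1$ with $\lambda\ge0$ and any $F_1\in\mathcal C^3(\R^N)$.

In view of \eqref{eq:gibbs}, the first-order condition of \eqref{eq:primal} is $\Theta(z,t)+V=0$, where
\[
\Theta(z,t)=z+f(G(z,t))\ .
\]
The variable $z$ is the variable $\psi/t$ of \cite{CNOP}. The regularized and unregularized solution sets are
\begin{align*}
\Z_V&=\{(z,t)\in\R^N\times[0,1):\ \Theta(z,t)+V=0\}\ ,\\
\Eq_V&=\{(z,\nu)\in\R^N\times\Delta:\ \nu\in\partial K_0(z),\ z+f(\nu)+V=0\}\ .
\end{align*}
By Kantorovich duality, $\nu\in\partial K_0(z)$ means that some $\gamma\in\Gamma(\mu,\nu)$ sends almost every $x$ to minimizers of $c_i(x)-z_i$. Thus $\Eq_V$ is the set of Cournot--Nash equilibria for the costs $c_i(x)+f_i(\nu)+V_i$. In the variational case these are the critical points of \eqref{eq:general}.

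Differentiating the first-order condition in $t$ gives
\begin{equation}\label{eq:ODE}
A(z,t)\,z'+b(z,t)=0\ ,\qquad A=I+Df(G)H\ ,\quad b=Df(G)\,\partial_tG\ .
\end{equation}
In the setting of \cite{CNOP}, this is their ODE multiplied by $-D^2F$ (see Remark~\ref{rem:recover}). Without convexity $A$ can be singular, so we use the vector field
\[
\Xi(z,t)=\big(-\adj(A)\,b,\ \det A\big)\in\R^{N+1}\ ,
\]
where $\adj$ denotes the adjugate. It is $\mathcal C^1$ on $\{t<1\}$, and $D\Theta\,\Xi=0$ because $D\Theta=[A\ \,b]$. Up to sign, its components are the maximal minors of $D\Theta$, so $|\Xi|^2=\det(D\Theta\,D\Theta^T)$.

\begin{lem}\label{lem:bound}
Let $r>0$. There is $R$, depending only on $f$, $r$ and $\|c\|_\infty$, such that for $V\in Q_r$ all points of $\Z_V$ and of $\Eq_V$ have $z\in Q_R$. The set $\Eq_V$ is compact, and it contains every cluster point of $(z,G(z,t))$ as $t\to1$ with $(z,t)\in\Z_V$.
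\end{lem}

\begin{proof}
By (H) and compactness, there is $M>0$ such that
\begin{equation}\label{eq:M}
f_i\le M\ \text{ on }\Delta\ ,\qquad f_i\ge-M\ \text{ on }\{\nu_i\ge1/N\}\ .
\end{equation}
Consider a point of $\Eq_V$, or a point of $\Z_V$ with $\nu=G(z,t)$. Then $z_j\ge-M-r$ for all $j$, and $z_i\le M+r$ whenever $\nu_i$ is a largest component of $\nu$. If $t=0$, this applies to every $i$. Otherwise, fix such an $i$ and suppose that $z_j>z_i+2\|c\|_\infty$. For $0<t<1$ this gives $\nu_j>\nu_i$. For a point of $\Eq_V$ it gives $\nu_i=0$, since $K_0$ is then locally independent of $z_i$. Both are impossible, so we may take $R=M+r+2\|c\|_\infty$.

The remaining claims follow from the continuity of $f$, the closedness of the graph of $\partial K_0$, and the uniform convergence $K_\eps\to K_0$, under which limits of gradients are subgradients.
\end{proof}

For $V\in Q_r$, all these marginals $\nu$ lie in the interior, relative to $\Delta$, of the compact set
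\[
\Delta_r=\{\nu\in\Delta:\ f(\nu)\in Q_{R+r+1}\}\ .
\]
On $\Delta_r$, the map $f$ is Lipschitz and $Df$ is bounded. The next proofs use the area and coarea formulas and Rademacher's theorem, for which we refer to \cite{EG}.

\begin{lem}\label{lem:length}
We have $\int_{Q_r}\mathcal H^1(\Z_V)\,\dd V\le C$, where $C$ depends only on $N$, $f$, $r$ and $\|c\|_\infty$.
\end{lem}

\begin{proof}
Let $\Omega=\bigcup_{V\in Q_r}\Z_V\subset Q_R\times[0,1)$. By the coarea formula, the integral equals $\int_\Omega|\Xi|\,\dd z\,\dd t$. On $\Omega\cap\{t\le1/2\}$, the quantities $Df$, $H$ and $\partial_tG$ are bounded in terms of the stated data, and hence so is $\Xi$.

On $\Omega\cap\{t\ge1/2\}$, write $A=B(I+H)$ with $B=(I+H)^{-1}+Df\,H(I+H)^{-1}$. Since $H$ is symmetric and nonnegative, $\|B\|\le1+\|Df\|$. From $\adj A=\det(I+H)\,(I+H)^{-1}\adj B$ we get
\[
|\det A|+\|\adj A\|\le C\det(I+H)\ .
\]
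Next, $\partial_tG=t^{-2}(I+H)v_\eps$, so $b=t^{-2}\big(Av_\eps+(Df-I)v_\eps\big)$ and
\[
\adj(A)\,b=t^{-2}\big(\det(A)\,v_\eps+\adj(A)(Df-I)v_\eps\big)\ .
\]
Therefore $|\Xi|\le C(1+|v_\eps|)\det(I+H)\le Ce^{\frac12\osc v_\eps}\det(I+H)$. By \eqref{eq:moment}, the integral of the right side over $Q_R$ is bounded uniformly in $t$.
\end{proof}

\begin{lem}\label{lem:rate}
For almost every $V$, the set $\Eq_V$ is finite, and there are $C_V$ and $t_V<1$ such that
\begin{equation}\label{eq:rate}
\dist\big((z,G(z,t)),\Eq_V\big)\le C_V\,\omega(\eps)\qquad\text{for all }(z,t)\in\Z_V\text{ with }t\ge t_V\ .
\end{equation}
\end{lem}

\begin{proof}
It suffices to consider $V\in Q_r$. Let $\tilde f$ be a Lipschitz extension of $f|_{\Delta_r}$ to $\R^N$, and for $\eps\ge0$ put
\[
\Psi_\eps(w)=J_\eps(w)+\tilde f(w-J_\eps(w))\ .
\]
If $(z,t)\in\Z_V$ with $t>0$ and $\nu=G(z,t)$, then $w=z+\nu$ satisfies $z=J_\eps(w)$ and $\Psi_\eps(w)=-V$. The same holds with $\eps=0$ for $(z,\nu)\in\Eq_V$.

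By Proposition~\ref{prop:lil}, almost all of $\R^N$ is covered by the closed sets
\[
W_n=\{w:\ |J_\eps(w)-J_0(w)|\le2\sqrt N\,\omega(\eps)\ \text{ for }0<\eps\le1/n\}\ ,\qquad n\ge3\ .
\]
Call $w$ \emph{good} if it is a density point of some $W_n$ and $\Psi_0$ is differentiable at $w$. Under (A1), we also require $G_0$ to be differentiable at $J_0(w)$. By Lebesgue's density theorem, Rademacher's theorem and Lemma~\ref{lem:lusin}, almost every $w$ is good. The Lipschitz map $\Psi_0$ sends null sets to null sets, and by the area formula it sends $\{\det D\Psi_0=0\}$ to a null set. Hence, for almost every $V$,
\begin{equation}\label{eq:good}
\text{every }w^*\in\Psi_0^{-1}(-V)\text{ is good, and }D\Psi_0(w^*)\text{ is invertible.}
\end{equation}

Fix such a $V$. For each $w^*$ as in \eqref{eq:good} there is $\lambda>0$ with $|\Psi_0(w)+V|\ge\lambda|w-w^*|$ near $w^*$. The points of the compact set $\Eq_V$ are therefore isolated, so there are finitely many.

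Let $(z,t)\in\Z_V$ with $t$ close to $1$. By Lemma~\ref{lem:bound}, $w=z+G(z,t)$ is close to $w^*=z^*+\nu^*$ for some $(z^*,\nu^*)\in\Eq_V$. Choose $n$ such that $w^*$ is a density point of $W_n$. Then $w^*\in W_n$ and $\dist(w,W_n)=o(|w-w^*|)$. Since $J_\eps-J_0$ is $2$-Lipschitz,
\[
\lambda|w-w^*|\le|\Psi_0(w)-\Psi_\eps(w)|\le C|J_\eps(w)-J_0(w)|\le C\omega(\eps)+o(|w-w^*|)\ .
\]
Thus $|w-w^*|\le C\omega(\eps)$. It follows that $|z-z^*|\le|w-w^*|+|J_\eps(w^*)-J_0(w^*)|\le C\omega(\eps)$, and the bound for $\nu=w-z$ follows as well.
\end{proof}

\begin{lem}\label{lem:endpoint}
Assume (A1). For almost every $V$ there is $t_V<1$ such that $\Z_V\cap\{t\ge t_V\}$ consists of disjoint graphs $t\mapsto z(t)$, one for each $(z^*,\nu^*)\in\Eq_V$. Each extends to a $\mathcal C^1$ function on $[t_V,1]$ with $z(1)=z^*$ and $z'(1)=0$. Along each graph, $A$ has an invertible limit and $b\to0$ as $t\to1$.
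\end{lem}

\begin{proof}
Let $V$ satisfy \eqref{eq:good}, and let $(z^*,\nu^*)\in\Eq_V$. Then $\nu^*=G_0(z^*)$, so distinct equilibria have distinct $z^*$. The derivative $H^*=DG_0(z^*)$ exists. Differentiating the identity $z+f(G_0(z))=\Psi_0(z+G_0(z))$ at $z^*$ shows that
\[
A^*:=I+Df(\nu^*)H^*=D\Psi_0(z^*+\nu^*)(I+H^*)\ .
\]
This matrix is invertible, because $G_0$ is monotone. By Lemma~\ref{lem:blowup},
\[
\Theta(z,t)+V=A^*(z-z^*)+o(|z-z^*|+\eps)\ ,
\]
and $A\to A^*$, $b\to0$ uniformly for $|z-z^*|\le\eps$.

The expansion forces points of $\Z_V$ near $(z^*,1)$ to satisfy $|z-z^*|=o(\eps)$. On the ball $|z-z^*|\le\eps$, the map $z\mapsto z-(A^*)^{-1}(\Theta(z,t)+V)$ has values $z^*+o(\eps)$ and derivative $o(1)$. For small $\eps$ it therefore has exactly one fixed point $z(t)$. By the implicit function theorem, $z(\cdot)$ is $\mathcal C^1$ for $t<1$, and $z'=-A^{-1}b\to0$. By Lemma~\ref{lem:bound}, $\Z_V$ has no other points with $t$ close to $1$.
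\end{proof}

\begin{thm}\label{thm:main}
Let $(X,\mu)$ be any probability space, let $c$ be bounded and measurable, and let $f$ satisfy (H). For almost every $V\in\R^N$ the following hold.
\begin{enumerate}
\item[(i)] The Cauchy problem
\begin{equation}\label{eq:cauchy}
\boxed{\begin{cases}
\dfrac{\dd}{\dd s}(z,t)=\dfrac{\Xi(z,t)}{|\Xi(z,t)|}\ ,\\[10pt]
z(0)=-f(\one/N)-V\ ,\quad t(0)=0
\end{cases}}
\end{equation}
has a unique maximal solution in $\{t<1,\ \Xi\neq0\}$. It is defined on an interval $[0,\bar s)$ with $\bar s\le\mathcal H^1(\Z_V)<\infty$, and it parametrizes the connected component of $\Z_V$ that meets $\{t=0\}$. As $s\to\bar s$, we have $t\to1$, and $(z,G(z,t))$ converges to an equilibrium $(z^*,\nu^*)\in\Eq_V$.

\item[(ii)] The set $\Eq_V$ is finite and \eqref{eq:rate} holds. In particular, along the trajectory,
\[
|z-z^*|+|G(z,t)-\nu^*|=O\Big((1-t)\log\log\frac1{1-t}\Big)\ .
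\]

\item[(iii)] Under (A1), the last part of the trajectory is the graph of a function $z\in\mathcal C^1([t_V,1])$. This function solves \eqref{eq:ODE} on the closed interval $[t_V,1]$, with $A$ and $b$ extended by continuity along the graph and $A$ invertible. The error in (ii) is then $o(1-t)$.
\end{enumerate}
\end{thm}

\begin{proof}
The map $\Theta:\R^N\times(-\infty,1)\to\R^N$ is $\mathcal C^2$. By Sard's theorem, for almost every $V$ the field $\Xi$ does not vanish on $\Z_V$. Fix such a $V$ for which, in addition, $\mathcal H^1(\Z_V)<\infty$ (Lemma~\ref{lem:length}) and \eqref{eq:good} holds.

The Cauchy--Lipschitz theorem gives a unique maximal solution on some $[0,\bar s)$, and $\Theta=-V$ along it. On $\{t=0\}$ we have $A=I$, hence $\dd t/\dd s>0$. The solution therefore enters $\{t>0\}$ and never returns to $\{t=0\}$, so it stays in $\Z_V$. It is injective: if it took the same value at $s_1<s_2$, backward uniqueness would give $t(s_2-s_1)=0$. Since it has unit speed, $\bar s\le\mathcal H^1(\Z_V)<\infty$, and $(z,t)$ has a limit as $s\to\bar s$.

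If this limit had $t<1$, it would lie in $\Z_V$, where $\Xi\ne0$, and the solution could be continued. Hence $t\to1$, and the trajectory is closed in $\Z_V$. It is also open in $\Z_V$, which is a one-dimensional manifold whose only boundary point is the initial point. So the trajectory is a connected component. The cluster set of $(z,G(z,t))$ as $s\to\bar s$ is connected and contained in the finite set $\Eq_V$, and is therefore a single point. This proves (i).

Part (ii) follows from Lemma~\ref{lem:rate}, and part (iii) from Lemmas~\ref{lem:endpoint} and~\ref{lem:blowup}.
\end{proof}

Lemmas~\ref{lem:length}--\ref{lem:endpoint} concern all of $\Z_V$, so they also describe the global minimizers.

\begin{prop}\label{prop:min}
In the variational case, every minimizer of \eqref{eq:primal} with $0<t<1$ equals $\gamma^{z,\eps}$ for some $(z,t)\in\Z_V$. For almost every $V$, the optimal marginal $\nu^{\min}$ of \eqref{eq:general} is unique, and all optimal marginals of \eqref{eq:primal} lie within $O(\omega(\eps))$ of it. If (A1) also holds, then for $t$ near $1$ the minimizer is unique and follows one of the graphs of Lemma~\ref{lem:endpoint}.
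\end{prop}

\begin{proof}
Minimizers exist by weak compactness. Let $\gamma$ be one, with marginal $\nu$, and let $\gamma_s=(1-s)\gamma+s\,\mu\otimes(\one/N)$, with marginal $\nu_s$. By \eqref{eq:M}, $\frac{\dd}{\dd s}F(\nu_s)=\sum_if_i(\nu_s)(1/N-\nu_i)\le2M$. If some $\nu_i$ vanished, we would have $\Ent(\gamma_s)-\Ent(\gamma)\le\frac sN\log s+Cs$, contradicting minimality for small $s$. Thus $\nu\in\Delta^\circ$. The terms of \eqref{eq:primal} other than $F$ are convex, so $\gamma$ remains a minimizer when $F$ is replaced by its linearization at $\nu$. By \eqref{eq:gibbs} with $z=-f(\nu)-V$, we get $\gamma=\gamma^{z,\eps}$, and hence $(z,t)\in\Z_V$.

The value of \eqref{eq:general} is concave in $V$, and each optimal marginal is a supergradient. The optimal marginal is therefore unique for almost every $V$. Since $\Ent$ is bounded, the optimal marginals of \eqref{eq:primal} converge to it as $t\to1$. An equilibrium is determined by its marginal, so Lemmas~\ref{lem:rate} and~\ref{lem:endpoint} give the remaining claims.
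\end{proof}

\section{Nonsmooth Convex Functional}\label{sec:convex}

When $F$ is convex, no exceptional set is needed and $t$ can be kept as the parameter. We absorb $V$ into $F$. Let $F:\Delta\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$, and extend it by $+\infty$ outside $\Delta$. We assume that $F$ is finite at some $\bar\nu\in\Delta^\circ$. This is no restriction: one can discard the points of $Y$ that are not charged by any $\nu\in\dom F$, and an average of elements of $\dom F$ then charges all the remaining points.

As a substitute for the Hessian of $F$, we use tangent vectors to the set
\[
\mathcal M=\{(z,\nu)\in E\times\Delta:\ -z\in\partial F(\nu)\}\ ,
\]
in the spirit of the graphical derivatives of \cite{RW}. Let $\Tan(z,\nu)$ be the set of right derivatives at $0$ of curves in $\mathcal M$ that start at $(z,\nu)$. It contains $0$. By monotonicity of $\partial F$, any two of its elements satisfy
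\begin{equation}\label{eq:mono}
\langle\dot z_1-\dot z_2,\dot\nu_1-\dot\nu_2\rangle\le0\ .
\end{equation}
If $F$ is $\mathcal C^2$ near $\nu\in\Delta^\circ$, then $\Tan(z,\nu)$ is the graph $\{\dot z=-\Pi D^2F(\nu)\dot\nu,\ \dot\nu\in E\}$.

Finally, let $\nu^0$ minimize $h(\nu)=\sum_i\nu_i\log\nu_i$ over the closure of $\dom F$. It lies in $\Delta^\circ$, because $h$ has slope $-\infty$ at any boundary point of $\Delta$ in the direction of $\bar\nu$. If $F(\one/N)<\infty$, then $\nu^0=\one/N$.

\begin{lem}\label{lem:convex1}
For $t\in(0,1)$, the dual problem $\min_{z\in E}K_\eps(z)+F^*(-z)$ has a unique solution $z(t)$. It is the only $z$ with $(z,G(z,t))\in\mathcal M$, and it is locally Lipschitz in $t$. The unique minimizer of \eqref{eq:primal} is $\gamma_t=\gamma^{z(t),\eps}$, with marginal $\nu(t)=G(z(t),t)$.
\end{lem}

\begin{proof}
The dual objective is finite, invariant under translation along $\one$, and strictly convex on $E$. It is bounded below by
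\[
\max_iz_i-\|c\|_\infty-\langle z,\bar\nu\rangle-F(\bar\nu)\ge(\min_i\bar\nu_i)\osc z-C\ .
\]
So $z(t)$ exists and is unique, and comparison with $z=0$ shows that it is locally bounded in $t$. It is characterized by $G(z,t)\in\partial F^*(-z)$, that is, by $(z,G(z,t))\in\mathcal M$.

Let $s,t$ lie in a compact subinterval of $(0,1)$, and put $\delta=z(t)-z(s)$. Since $H$ is positive definite on $E$ and $\langle\delta,\nu(t)-\nu(s)\rangle\le0$, there are $\lambda,C>0$ such that
\[
\lambda|\delta|^2\le\langle\delta,G(z(t),t)-G(z(s),t)\rangle\le\langle\delta,G(z(s),s)-G(z(s),t)\rangle\le C|\delta||t-s|\ .
\]
This proves the Lipschitz property. Now write $\mathcal F(\gamma)=\int c\,\dd\gamma+F(\nu)$. By \eqref{eq:gibbs} and $-z(t)\in\partial F(\nu(t))$, every coupling satisfies
\begin{equation}\label{eq:growth}
\mathcal F(\gamma)+\eps\Ent(\gamma)\ge\mathcal F(\gamma_t)+\eps\Ent(\gamma_t)+\eps\KL(\gamma\,|\,\gamma_t)\ ,
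\end{equation}
which proves the last claim.
\end{proof}

The minimizers of $\mathcal F$ form a nonempty, convex, weakly compact set. Let $\gamma_1$ be its unique element minimizing $\Ent$.

\begin{lem}\label{lem:convex2}
As $t\to0$, $(tz(t),\nu(t))\to(\Pi\log\nu^0,\nu^0)$. As $t\to1$, $\|\gamma_t-\gamma_1\|\to0$.
\end{lem}

\begin{proof}
Let $\nu\in\dom F$. Jensen's inequality and \eqref{eq:growth} with $\gamma=\mu\otimes\nu$ give
\[
h(\nu(t))\le\Ent(\gamma_t)\le h(\nu)+\big(\mathcal F(\mu\otimes\nu)-\min\mathcal F\big)/\eps\ .
\]
Since $\eps\to\infty$ as $t\to0$, it follows that $\nu(t)\to\nu^0$. Also, $|\log(\nu_i(t)/\nu_j(t))-(z_i(t)-z_j(t))/\eps|\le2\|c\|_\infty/\eps$. Hence $tz(t)=(1-t)z(t)/\eps\to\Pi\log\nu^0$.

Next, \eqref{eq:growth} with $\gamma=\gamma_1$ gives $\mathcal F(\gamma_t)\le\min\mathcal F+\eps\log N$ and $\KL(\gamma_1|\gamma_t)\le\Ent(\gamma_1)-\Ent(\gamma_t)$. By the first inequality, weak cluster points of $\gamma_t$ as $t\to1$ minimize $\mathcal F$. Lower semicontinuity then gives $\liminf\Ent(\gamma_t)\ge\Ent(\gamma_1)$. Thus $\KL(\gamma_1|\gamma_t)\to0$, and Pinsker's inequality concludes the proof.
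\end{proof}

\begin{thm}\label{thm:convex}
Let $(X,\mu)$ be any probability space, let $c$ be bounded and measurable, and let $F$ be as above. The curve $(z(t),\nu(t))$ is the unique locally absolutely continuous solution $(0,1)\to\mathcal M$ of the Cauchy problem
\begin{equation}\label{eq:cauchy2}
\boxed{\begin{cases}
\nu'=H(z,t)\,z'+\partial_tG(z,t)\ ,\quad(z',\nu')\in\Tan(z,\nu)\quad\text{for a.e. }t\in(0,1)\ ,\\[4pt]
\displaystyle\lim_{t\to0}\,(tz(t),\nu(t))=(\Pi\log\nu^0,\nu^0)\ .
\end{cases}}
\end{equation}
At each $(z,\nu,t)$, at most one velocity satisfies the first line. Under (A2), we have in addition
\begin{equation}\label{eq:lip}
\|\gamma_t-\gamma_s\|\le2N(N-1)\Lambda\,\Big|\frac1t-\frac1s\Big|\qquad\text{for all }s,t\in(0,1]\ .
\end{equation}
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:convex1} and~\ref{lem:convex2}, the curve solves \eqref{eq:cauchy2}. Conversely, along any solution, $\nu-G(z,t)$ is locally absolutely continuous with zero derivative, and hence constant. The initial condition gives $(z-c)/\eps\to\Pi\log\nu^0$ uniformly on $X$ as $t\to0$. So $G(z,t)\to\nu^0$, and the constant is zero. Lemma~\ref{lem:convex1} now identifies the solution.

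If two velocities satisfy the first line, their difference $(\delta z,\delta\nu)$ has $\delta\nu=H\delta z$. By \eqref{eq:mono}, $\langle\delta z,H\delta z\rangle\le0$. Since $\delta z\in E$, both $\delta z$ and $\delta\nu$ vanish.

It remains to prove \eqref{eq:lip}. Let a dot denote $\dd/\dd\eps$ along the solution, at a point of differentiability. Put $q_{ij}=\eps\dot L_{ij}=\dot z_i-\dot z_j-L_{ij}$, so that $\dot\pi_i=\eps^{-1}\sum_j\pi_i\pi_jq_{ij}$ by \eqref{eq:dpi}. On families of functions indexed by the pairs $i<j$, consider the inner product
\[
\langle u,\tilde u\rangle_\pi=\frac1\eps\sum_{i<j}\int\pi_i\pi_j\,u_{ij}\tilde u_{ij}\,\dd\mu\ .
\]
By \eqref{eq:mono} and the antisymmetry of $q$, we have $0\ge\langle\dot z,\dot\nu\rangle=\langle q,q+L\rangle_\pi$. Hence $\|q\|_\pi\le\|L\|_\pi$. Under (A2), the law of $L_{ij}$ has density at most $\eps\Lambda$, so \eqref{eq:dpi} gives
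\[
\|1\|_\pi^2\le\binom N2\Lambda\ ,\qquad\|L\|_\pi^2\le\binom N2\Lambda\int s^2k(s)\,\dd s\le4\binom N2\Lambda\ .
\]
Therefore
\[
\sum_i\int|\dot\pi_i|\,\dd\mu\le2\langle|q|,1\rangle_\pi\le2\|L\|_\pi\|1\|_\pi\le2N(N-1)\Lambda\ .
\]
Integrating in $\eps=1/t-1$ proves \eqref{eq:lip} for $s,t<1$, and Lemma~\ref{lem:convex2} extends it to $t=1$.
\end{proof}

\begin{rem}\label{rem:recover}
In the setting of \cite{CNOP}, $F$ is the restriction to $\Delta$ of a convex function $\hat F$ on $\R^N$ whose conjugate $\hat F^*$ is $\mathcal C^2$ and $m$-strongly convex. Their unknown is $\hat z=-\nabla\hat F(\nu)$, with $\Pi\hat z=z$, and their functional $\mathcal K$ satisfies $G(z,t)=-\nabla_\psi\mathcal K(tz,t)$. Substituting $\nu=\nabla\hat F^*(-\hat z)$ turns \eqref{eq:cauchy2} into
\[
[H(\hat z,t)+D^2\hat F^*(-\hat z)]\,\hat z'+\partial_tG(\hat z,t)=0\ ,\qquad\hat z(0)=-\nabla\hat F(\one/N)\ .
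\]
This is the Cauchy problem of \cite[Theorem 3.3]{CNOP}. Since $\nabla\hat F$ is $1/m$-Lipschitz, \eqref{eq:lip} and Remark~\ref{rem:twist} sharpen their continuity at $t=1$ to
\[
|\hat z(t)-\hat z(1)|\le\frac{2N(N-1)\Lambda}m\,\frac{1-t}t\ .
\]
\end{rem}

\section{Examples}\label{sec:examples}

In the first two subsections we take $N=2$, $X=[-1,1]$, $y_1=-\frac12$, $y_2=\frac12$ and $c(x,y)=\frac12|x-y|^2$, so that $c_1-c_2=x$. Put $\zeta=z_1-z_2$, $u=V_2-V_1$ and $\phi(\nu_1)=f_2(\nu)-f_1(\nu)$. The equation of $\Z_V$ reduces to
\[
\zeta=\phi(\nu_1)+u\ ,\qquad\nu_1=g_\eps(\zeta):=\int S\Big(\frac{\zeta-x}\eps\Big)\dd\mu(x)\ .
\]
Any smooth $\phi$ occurs, with $F(\nu)=-\int_0^{\nu_1}\phi$.

\subsection{Turning points and exceptional fees}

Let $\mu$ be uniform on $X$. We first show that arc length is needed in Theorem~\ref{thm:main}. Take a smooth $\phi\ge3$ with $\phi(S(1))=3$ and $\phi(S(2))=13$, and let $|u|<1$. Then $\zeta>2$ on $\Z_V$. For fixed $\zeta>1$, $g_\eps(\zeta)$ increases strictly from $\frac12$ to $1$ as $t$ runs through $[0,1)$. Thus $\Z_V$ is a graph over $\nu_1\in[\frac12,1)$. On this graph,
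\[
S((\zeta-1)/\eps)\le\nu_1\le S((\zeta+1)/\eps)\ .
\]
Hence $1/\eps>\frac15$ at $\nu_1=S(1)$, whereas $1/\eps<\frac2{11}$ at $\nu_1=S(2)$. So $t$ is not monotone along $\Z_V$. For this open set of $V$, equation \eqref{eq:ODE} has no solution on $[0,1)$ with the required initial value.

The trajectory in this example stays in $\{\nu_1\ge\frac12\}$ and ends at $\nu_1=1$. Modifying $\phi$ on $[0,\frac14]$ does not affect it, but can make $F(1,0)-F(0,1)$ arbitrarily large. The endpoint therefore need not be a global minimizer.

To see that some $V$ must be excluded, take $F=-|\nu|^2$ and $u=0$. By symmetry, $\zeta=0$ is a solution for all $t$. Along it, $b=0$ and $\det A=1-4g_\eps'(0)=1-2\tanh\frac1{2\eps}$. The solution of \eqref{eq:cauchy} thus runs into a zero of $\Xi$ before $t=1$.

\subsection{The iterated logarithm is attained}

\begin{prop}\label{prop:cantor}
Let $\mu$ be the middle-thirds Cantor measure and $F=\frac12|\nu|^2$, so that the unique solution is $z(t)=J_\eps(-V)$. For a set of $V$ of positive measure,
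\[
\limsup_{t\to1}\frac{\osc(z(t)-z(1))}{\omega(\eps)}=1\ .
\]
\end{prop}

\begin{proof}
The upper bound is Proposition~\ref{prop:lil}. For the lower bound, let $g_0(x)=\mu((-\infty,x])$ and $\chi(x)=x+2g_0(x)$. The solution $\zeta_\eps$ is determined by $\zeta_\eps+2g_\eps(\zeta_\eps)=1+u$, and $\osc(z(t)-z(1))=|\zeta_\eps-\zeta_0|$. For Borel sets $B$ we have $|\chi(B)|=|B|+2\mu(B)$. It therefore suffices to prove the lower bound when $1+u=\chi(x)$, that is $\zeta_0=x$, for $\mu$-almost every $x$.

Fix $0<\theta<\theta'<1$ and let $l_n=\lfloor\theta'\log_2n\rfloor$. Under $\mu$, we have $x=\sum_n2\eta_n3^{-n}$ with independent fair bits $\eta_n$. The range $(2^j,2^{j+1}]$ contains $\lfloor2^j/j\rfloor$ disjoint blocks of the form $(n,n+l_n]$. Each consists only of zero bits with probability at least $2^{-\theta'(j+1)}$. By the second Borel--Cantelli lemma, almost surely $\eta_{n+1}=\dots=\eta_{n+l_n}=0$ for infinitely many $n$.

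Take such an $n$, large, and let $a=\sum_{m\le n}2\eta_m3^{-m}$. Then
\[
0\le x-a\le3^{-n}\ ,\qquad\mu([a,x])\le2^{1-n}n^{-\theta'}\ ,\qquad\mu\big((a-3^{-n},a)\big)=0\ .
\]
Let $p$ be the least integer with $3^p\ge\log^2n$. Set $\eps=3^{-n-p}$ and $\zeta=a-\theta\eps\log n$, so that $a-\zeta\le3^{-n}/2$. We have
\[
g_\eps(\zeta)-g_0(x)=\int_{y\ge a}S\Big(\frac{\zeta-y}\eps\Big)\dd\mu(y)-\int_{y<a}S\Big(\frac{y-\zeta}\eps\Big)\dd\mu(y)-\mu([a,x])\ .
\]
The first integral is at least
\[
\mu([a,a+\eps])\,S(-\theta\log n-1)\ge\frac{2^{-n}n^{-\theta}}{6e\log^2n}\ .
\]
For the second, split the domain according to $a-y\in[3^{j-n},3^{j+1-n})$, $j\ge0$. The $j$-th piece has mass at most $2^{j+2-n}$, and the integrand on it is at most $\exp(-3^{j+p}/2)$. The second integral is thus $o(2^{-n}/n)$.

For large $n$, the first integral dominates the other two terms, as well as $x-\zeta\le2\cdot3^{-n}$. Hence $\zeta+2g_\eps(\zeta)>\chi(x)$, and by monotonicity $\zeta_\eps<\zeta\le x-\theta\eps\log n$. Since $\log\log(1/\eps)\sim\log n$, the upper limit is at least $\theta$. Let $\theta\to1$ along a sequence.
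\end{proof}

\subsection{The Lipschitz constant}

The constant in \eqref{eq:lip} is optimal up to a factor $6$, for every $N$. Let $F=0$ on $\Delta$, so that $z(t)=0$, and let $M=\binom N2$. Under $\mu$, draw a pair $i<j$ uniformly, together with independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. Set $c_i=0$, $c_j=U_j/M$, and $c_l=2+U_l$ for $l\ne i,j$.

A given difference of costs has conditional density at most $M$ when its own pair is drawn, and at most $1$ otherwise. So (A2) holds with $\Lambda=2$, and \eqref{eq:lip} reads $\|\gamma_t-\gamma_1\|\le4N(N-1)\eps$. The plan $\gamma_1$ always selects $y_i$, and therefore
\[
\|\gamma_t-\gamma_1\|\ge2\int_0^1S\Big(-\frac s{M\eps}\Big)\dd s\sim N(N-1)\,\eps\log2\qquad\text{as }\eps\to0\ .
\]

\end{document}
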